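\documentclass[12pt, onecolumn, draftcls]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{KL}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\bD}{\mathbf{\Delta}}
\newcommand{\bK}{\mathbf{K}_X}
\newcommand{\bI}{\mathbf{I}}

\begin{document}

\title{The Price of Semantics for Gaussian Observation: Dimension-Free Rate-Distortion Bounds for Categorical and Nonlinear States}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
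The rate distortion function of a semantic source with a Gaussian observation is known when the intrinsic state is linear in the observation. Here it is bounded for categorical and nonlinear states, with no structure imposed on the state-observation relationship. Let $D^\circ$ be the state distortion obtained when the observation is compressed optimally and the state is inferred afterwards. For a categorical state and any $\theta<1$, lowering the error probability to $\theta D^\circ$ is shown to cost at least $\psi(\theta)D^\circ$ extra nats, where $\psi(\theta)>0$ depends on $\theta$ alone. If the state is a $k$-valued function of the observation, the cost of reproducing it exactly lies between $D^\circ/160$ and $D^\circ\log(ek/D^\circ)$, and both orders are attained. Similar bounds hold under quadratic state distortion. The main tool is a stability theorem that is uniform in the dimension: a description that nearly attains the Gaussian rate distortion function cannot do appreciably better than the Gaussian test channel in any decision problem with bounded loss and a bounded number of actions.
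\end{abstract}

\section{Introduction}
\label{s:intro}

In the model of Liu, Shao, Zhang and Poor \cite{lszp}, a semantic source is a pair $(S,X)$. The encoder sees only the extrinsic observation $X$. The decoder must reproduce $X$ within distortion $D_o$ and the intrinsic state $S$ within distortion $D_s$. The least rate that allows this is the semantic rate distortion function $R(D_s,D_o)$. When $X$ is Gaussian, $S$ is linear in $X$ up to independent noise, and both distortions are quadratic, \cite{lszp} reduces $R(D_s,D_o)$ to a log-determinant program. The states that motivate the model, such as words and object classes, are not linear. Nonlinear mappings lie outside the method of \cite{lszp}, and the categorical state is the first open problem listed there.

The question behind the model is how much a code gains by knowing what the state is. The natural benchmark is a \emph{task-agnostic} code, which compresses $X$ optimally and leaves the decoder to infer $S$. Call its state distortion $D^\circ$, and call the extra rate needed to do better the \emph{price of semantics}. Two examples show what is at stake:
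\begin{itemize}
\item An image carries one label, and compression makes the label wrong with probability $D^\circ$. In high dimension there are a great many nearly optimal codes for the image. One might hope to find among them a code whose cells respect the decision boundary, so that the label is preserved at a price that vanishes with the dimension.
\item An image carries a label at every pixel, as in segmentation. Correcting the labels in a separate stream costs a rate that grows with the number of errors. One might hope that joint design reduces this to a negligible amount per error.
\end{itemize}
We show that for Gaussian observations both hopes fail, the second one whenever the labels are local. The contributions are as follows:
\begin{itemize}
\item We prove that the Gaussian test channel is stable with respect to bounded decision problems, uniformly in the dimension, the covariance and $D_o$.
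\item For every categorical state, we prove that removing any fixed fraction of the task-agnostic errors has a price of at least a constant times $D^\circ$. For deterministic labels this reverses Fano's inequality and determines the price up to a logarithmic factor, which we show to be unavoidable.
\item We obtain corresponding bounds for nonlinear states under quadratic distortion, for several states, and for a class of non-Gaussian observations that includes Gaussian mixtures.
\end{itemize}

After reviewing related works, we formulate the problem in Section~\ref{s:model} and state the stability theorem in Section~\ref{s:stability}. Section~\ref{s:categorical} treats categorical states. Section~\ref{s:quadratic} treats quadratic distortion and gives the generalizations. Section~\ref{s:conclusion} concludes, and the longer proofs are in the appendices.

\subsection{Related Works}

Explicit solutions with both distortion constraints are available mainly for binary sources and for jointly Gaussian or linear models \cite{lszp} \cite{guo} \cite{wang}. For a binary state observed in scalar Gaussian noise, \cite{lzp} determines $R(D_s,\infty)$ and gives an upper bound on $R(D_s,D_o)$. Bounds for classifiers when only the state is reproduced appear in \cite{enttsel}. The task-agnostic benchmark is the compress-and-estimate scheme of \cite{krg}, and \cite{kr} shows that random spherical codes act on estimators like additive Gaussian noise. Those two works analyze codes designed without regard to the state, whereas a converse must cover codes designed for it. We know of no earlier lower bound on the price that applies to arbitrary states uniformly in the dimension.

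In one dimension, our stability theorem is a form of the logarithmic stability of Gaussian deconvolution, familiar from Cram\'er's theorem \cite{bcg} and from strong data processing inequalities \cite{cpw}. Those results show that the mixing distribution itself is nearly Gaussian. Section~\ref{s:stability} explains why a different route is needed in high dimension.

Several of our tools are borrowed. Eldan and Lee \cite{el} showed that the semi-log-convexity of Gaussian mixtures has dimension-free consequences. We use the same property, combined with displacement interpolation \cite{mccann} \cite{cms} and a transportation inequality \cite{ov}. We also use complex hypercontractivity \cite{weissler} \cite{epperson}. Its combination with conformal mapping and duality follows Eskenazis and Ivanisvili \cite{ei}.

\section{System Model and Problem Formulation}
\label{s:model}

Logarithms are natural, rates are in nats per observation vector, and $C$ denotes universal constants whose value may change. Let $X\sim\N(0,\bK)$ in $\reals^m$ with $\bK\succ\mathbf{O}$, and let $S$ have an arbitrary conditional distribution given $X$. A \emph{description} is a random variable $W$ with $S\leftrightarrow X\leftrightarrow W$. Its state distortion is $D(W)=\inf_a\E\,d_s(S,a(W))$. We work with the single-letter expression of \cite[Theorem~1]{lszp},
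\begin{equation}
R(D_s,D_o)=\inf\left\{I(X;\hat S,\hat X):\ \E\,d_s(S,\hat S)\le D_s,\ \E\|X-\hat X\|^2\le D_o\right\},
\end{equation}
where $(\hat S,\hat X)$ ranges over descriptions.

Fix $D_o>0$. Let $\bD$ be the reverse water-filling matrix, which maximizes $\log\det\bD$ subject to $\mathbf{O}\prec\bD\preceq\bK$ and $\tr\bD\le D_o$. The rate distortion function of $X$ alone is $R_o=\frac12\log(\det\bK/\det\bD)$. It is attained by the description $Y^\circ$ given by the Gaussian test channel
\begin{equation}
\label{e:test}
X=Y^\circ+N,\qquad Y^\circ\sim\N(0,\bK-\bD),\quad N\sim\N(0,\bD),
\end{equation}
with $Y^\circ$ and $N$ independent. The task-agnostic distortion and the price of semantics are
\begin{equation}
D^\circ=D(Y^\circ),\qquad \Pi(D_s)=R(D_s,D_o)-R_o .
\end{equation}
Thus $\Pi\ge0$, and $\Pi(D_s)=0$ for $D_s>D^\circ$. Our aim is to bound $\Pi$ below $D^\circ$.

Call a description $W$ \emph{$\varepsilon$-Gaussian} if some function $Y$ of $W$ satisfies
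\begin{equation}
\label{e:eps}
\E\,\KL\big(P_{X|W}\,\|\,\N(Y,\bD)\big)\le\varepsilon .
\end{equation}

\begin{lemma}
\label{l:excess}
If $\E\|X-\hat X\|^2\le D_o$, then $W=(\hat S,\hat X)$ is $\varepsilon$-Gaussian with $\varepsilon=I(X;W)-R_o$.
\end{lemma}

\textit{Proof:} Let $Y=\E[X|W]$ and $\bD'=\E\cov(X|W)$. Then $\bD'\preceq\bK$ and $\tr\bD'\le D_o$, so $(1-t)\bD+t\bD'$ is feasible for $0\le t<1$. Differentiating $\log\det$ at $t=0$ gives $\tr(\bD^{-1}\bD')\le m$. The left side of \eqref{e:eps} equals $I(X;W)-R_o+\frac12(\tr(\bD^{-1}\bD')-m)$. $\Box$

The definitions of $Y^\circ$, $D^\circ$ and \eqref{e:eps} make sense for every $\bD$ with $\mathbf{O}\prec\bD\preceq\bK$. Each converse in Theorems~\ref{t:stable}--\ref{t:quad} is proved for every such $\bD$, as a lower bound on $\varepsilon$ for $\varepsilon$-Gaussian descriptions with $D(W)\le D_s$. Lemma~\ref{l:excess} turns it into a bound on $\Pi(D_s)$.

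\section{Stability of the Gaussian Test Channel}
\label{s:stability}

The following theorem underlies our general bounds.

\begin{theorem}
\label{t:stable}
Let the state reproduction alphabet have $k$ letters, let $0\le d_s\le1$, and let $0<g\le1$. If $W$ is $\varepsilon$-Gaussian and $D(W)\le D^\circ-g$, then
\begin{equation}
\label{e:stable}
\varepsilon\ge\exp\left(-Ck^4g^{-8}\right).
\end{equation}
Consequently $\Pi(D^\circ-g)\ge\exp(-Ck^4g^{-8})$.
\end{theorem}

\textit{Proof:} See Appendix~\ref{a:stable}. $\Box$

The point is that $m$, $\bK$ and $D_o$ do not appear. In a fixed dimension one would argue that $Y+N$ is nearly Gaussian, and hence so is $Y$. This fails as $m$ grows. By soft covering, $Y$ may be uniform on a random codebook, and a typical value of $Y^\circ$ is then far from every codeword.

The proof has two ingredients. The first is that the state decision barely notices a little extra noise in $X$. For a Gaussian mixture, the overlap between the posteriors at two points is governed by the mixture density at their midpoint. A decision that changes quickly therefore creates dips in the density, and optimal transport shows that the dips have substantial probability. The second ingredient uses the slack provided by the extra noise. By analytic continuation, it shows that polynomials in smoothed test functions have nearly the same mean under $Y$ and $Y^\circ$. A sum-of-squares bound then passes from polynomials to the optimal decision.

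\section{Categorical State under Hamming Distortion}
\label{s:categorical}

In this section $S$ takes $k$ values and $d_s(s,\hat s)=1\{s\ne\hat s\}$. Then $D^\circ$ is the error probability of the best classifier that sees $Y^\circ$, and we assume $D^\circ>0$. For a sufficiently large universal constant $C$, put
\begin{equation}
\psi(\theta)=\exp\left(-C(1-\theta)^{-16}\right),\qquad 0\le\theta<1 .
\end{equation}

\begin{theorem}
\label{t:cat}
For every categorical state and every $\theta\in[0,1)$,
\begin{equation}
\label{e:catlow}
R(\theta D^\circ,D_o)\ge R_o+\psi(\theta)D^\circ .
\end{equation}
If $S$ is a function of $X$, then also
\begin{equation}
\label{e:catup}
R(\theta D^\circ,D_o)\le R_o+(1-\theta)D^\circ\log(ek/D^\circ).
\end{equation}
\end{theorem}

\textit{Proof:} See Appendix~\ref{a:cat}. $\Box$

The upper bound is just Fano's inequality applied to a separate stream of corrections. The lower bound improves on Theorem~\ref{t:stable} in two ways: it is free of $k$, and it is linear in $D^\circ$ however small $D^\circ$ is. To obtain it, we treat about $1/D^\circ$ copies of the source as one source and hash their labels. This step is possible only because Theorem~\ref{t:stable} is dimension-free.

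The constant in $\psi$ is large. For exact reproduction of the state, the transport argument alone gives a moderate one.

\begin{theorem}
\label{t:exact}
If $S$ is a function of $X$, then
\begin{equation}
\label{e:exact}
\frac{D^\circ}{160}\le R(0,D_o)-R_o\le D^\circ\log\frac{ek}{D^\circ}.
\end{equation}
\end{theorem}

\textit{Proof:} See Appendix~\ref{a:exact}. $\Box$

Let $X$ and $X'$ be conditionally independent copies given $Y^\circ$. The Gaussian noise sensitivity $\Pr[S(X)\ne S(X')]$ lies between $D^\circ$ and $2D^\circ$. Hence, for bounded $k$, a sequence of labels can be preserved at a vanishing price if and only if its noise sensitivity tends to zero. Theorem~\ref{t:exact} also covers a noisy state whose maximum a posteriori decision from $X$ is almost surely unique. Attaining the Bayes error then means reproducing that decision exactly, so \eqref{e:exact} applies with the decision in place of $S$.

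\subsection{Case Study: Scalar Observation and Tightness of the Bounds}

The shape of these bounds is already forced in one dimension. Let $H_b$ be the binary entropy function.

\begin{proposition}
\label{p:tight}
Let $X\sim\N(0,1)$ and $D_o=\delta\le\frac12$.
\begin{itemize}
\item[(a)] If $S$ is the sign of $X$, then $D^\circ=\frac1\pi\arcsin\sqrt\delta$ and $\Pi(0)\le CD^\circ$.
\item[(b)] For the same state, there is $c_\delta>0$ such that $\Pi(D^\circ-g)\le\exp(-c_\delta/g)$ for all sufficiently small $g>0$.
\item[(c)] For every $k\ge2$ and $d\in(0,\frac12]$, there is a sequence of $k$-valued functions of $X$ along which $D^\circ\to d$ and $\Pi(0)\to H_b(d)+d\log(k-1)$.
\end{itemize}
\end{proposition}

\textit{Proof:} See Appendix~\ref{a:tight}. $\Box$

By (a) and (c), each side of \eqref{e:exact} is attained up to a universal constant. By (b), no power of $1-\theta$ can replace $\psi(\theta)$, and the exponent $16$ cannot be lowered below $1$. So a small semantic gain can be exponentially cheap, but a fixed fractional gain never is.

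\section{Nonlinear State-Observation Relationship under Quadratic Distortion}
\label{s:quadratic}

We return to the distortion $d_s(s,\hat s)=\|s-\hat s\|^2$ used in \cite{lszp}, with $S\in\reals^l$ square-integrable. Let $h(x)=\E[S|X=x]$, which may be any function, and let $D_{\min}=\E\|S-h(X)\|^2$. The error caused by task-agnostic compression is $J=h(X)-\E[h(X)|Y^\circ]$, so that $D^\circ=D_{\min}+\E\|J\|^2$.

\begin{theorem}
\label{t:quad}
Suppose that $D^\circ>D_{\min}$ and that $\kappa=\E\|J\|^4/(\E\|J\|^2)^2$ is finite. Then for $0<\theta<1$,
\begin{equation}
\frac{\psi(\theta)}{\kappa}\le\Pi\big(D_{\min}+\theta(D^\circ-D_{\min})\big)\le\frac l2\log\frac1\theta .
\end{equation}
\end{theorem}

\textit{Proof:} See Appendix~\ref{a:quad}. $\Box$

If the coordinates of $h$ are polynomials of degree at most $d$, hypercontractivity gives $\kappa\le9^d$. For fixed $d$, $l$ and $\theta$, the price is then determined up to a constant factor for all $m$, $\bK$ and $D_o$.

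\subsection{Generalizations}

First consider several categorical states $S_j$, with task-agnostic errors $D_j^\circ$. Suppose that $S_j$ depends on $X$ only through $\mathbf{B}_jX$, where $\mathbf{B}_j$ has full row rank. Let $\mathbf{P}_j$ be the orthogonal projection onto the range of $\bD^{1/2}\mathbf{B}_j^T$.

\begin{corollary}
\label{c:several}
If $c_j\ge0$ and $\sum_jc_j\mathbf{P}_j\preceq\bI$, then the price of reproducing every $S_j$ with error at most $\theta_jD_j^\circ$, where $\theta_j<1$, is at least $\sum_jc_j\psi(\theta_j)D_j^\circ$.
\end{corollary}

\textit{Proof:} The entropic Brascamp--Lieb inequality \cite{lehec} states that $\sum_jc_j\KL(\mathbf{P}_j\nu\|\mathbf{P}_j\gamma)\le\KL(\nu\|\gamma)$ for the standard Gaussian law $\gamma$ and any law $\nu$, provided that $\sum_jc_j\mathbf{P}_j=\bI$. Adding rank-one projections extends it to $\sum_jc_j\mathbf{P}_j\preceq\bI$. Apply it to the law of $\bD^{-1/2}(X-Y)$ given $W$. It shows that $W$ is an $\varepsilon_j$-Gaussian description of $\mathbf{B}_jX$, for the matrix $\mathbf{B}_j\bD\mathbf{B}_j^T$, with $\sum_jc_j\varepsilon_j\le\varepsilon$. The corresponding Gaussian description is $\mathbf{B}_jY^\circ$, which predicts $S_j$ as well as $Y^\circ$ does. Theorem~\ref{t:cat} gives $\varepsilon_j\ge\psi(\theta_j)D_j^\circ$. $\Box$

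In the segmentation example, suppose that $\bD$ is a multiple of $\bI$, which holds when $D_o/m$ is at most the least eigenvalue of $\bK$. If each pixel influences at most $r$ labels, we may take $c_j=1/r$. Halving the error of every label then costs at least $\psi(\frac12)/r$ nats for each label that the task-agnostic code gets wrong on average.

Next we drop Gaussianity. Let $X=Y^\circ+N$, where $Y^\circ$ is any square-integrable vector, $N\sim\N(0,\delta\bI)$ is independent of it, and $D_o=m\delta$. The Shannon lower bound is then tight and $R_o=I(X;Y^\circ)$. Define $D^\circ$ and $\Pi$ as before, with $S\leftrightarrow X\leftrightarrow Y^\circ$.

\begin{corollary}
\label{c:general}
Suppose that $X$ has density $p$ and that $\log p(x)-\beta\|x\|^2/(2\delta)$ is concave for some $\beta\ge0$. Then Theorems~\ref{t:stable}, \ref{t:cat} and \ref{t:quad} remain true, with the right side of \eqref{e:stable} replaced by a positive function of $(g,k,\beta)$, and $\psi(\theta)$ replaced by a positive function of $(\theta,\beta)$.
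\end{corollary}

\textit{Proof:} See the end of Appendix~\ref{a:stable}. $\Box$

For example, let $X$ be a mixture of laws $\N(\mu,\sigma^2\bI)$ whose means lie in a set of diameter $b$, and let $\delta\le\sigma^2$. Since $\nabla^2\log p\preceq\sigma^{-4}\cov(\mu|X=x)$, we may take $\beta=\delta b^2/(4\sigma^4)$. This includes the classification model of \cite{lzp} and its vector versions.

\section{Conclusion}
\label{s:conclusion}

For a Gaussian observation, high dimension does not let a code preserve semantics for free. The price of a deterministic label is determined, up to an unavoidable logarithm, by the error that the label suffers under ordinary compression. We have obtained bounds and not an exact formula, and two questions remain. The first is the best exponent in $\psi$, which we have only placed between $1$ and $16$. The second is whether Corollary~\ref{c:general} holds without its concavity assumption.

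\appendices

\section{Proof of Theorem~\ref{t:stable}}
\label{a:stable}

After a linear change of coordinates, $\bD=\bI$ and $Y^\circ$ has law $q^\circ=\N(0,\diag(\lambda_i))$ with $\lambda_i\ge0$. We may assume that $\xi=\sqrt\varepsilon\le1$. Let $p$ be the density of $X$, $q$ the law of $Y$, and $\varphi$ the density of a standard Gaussian vector $Z$. Put
\[
f=q*\varphi,\qquad F=f/p,\qquad \G_tb(y)=\E\,b(y+\sqrt tZ).
\]
Let $P$ be the law of $(W,X)$. Let $Q$ be the law under which $W$ has the same marginal and $X\sim\N(Y,\bI)$ given $W$. Writing $\TV$ for the largest difference in the probability of an event, Pinsker's inequality gives
\begin{equation}
\label{e:tv}
\tfrac12\int|F-1|\,p\,dx=\TV(p,f)\le\TV(P,Q)\le\xi .
\end{equation}

For use in Corollary~\ref{c:general}, let $\beta\ge0$ be such that $\log p-\beta\|x\|^2/2$ is concave. In the Gaussian case $\beta=0$. Fix $\tau\in(0,1]$ with $\tau\beta\le\frac12$. Under every law considered, let $V$ be $X$ plus independent $\N(0,\tau\bI)$ noise. Let $\nu_v$ be the law of $X$ given $V=v$ under $P$. For $\bar x=(x+x')/2$ we have
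\begin{equation}
\label{e:mid}
\begin{split}
\sqrt{\varphi(x-y)\varphi(x'-y)}&=e^{-\|x-x'\|^2/8}\varphi(\bar x-y),\\
\sqrt{p(x)p(x')}&\le e^{\beta\|x-x'\|^2/8}p(\bar x).
\end{split}
\end{equation}

\subsection{Insensitivity to Additional Noise}

\begin{lemma}
\label{l:transport}
Let the probability measure $\nu$ have a smooth density $e^{-\Lambda}$ on $\reals^m$ with $\nabla^2\Lambda\succeq\bI/s$, where $s>0$. Let $0\le h\le1$ and $d\nu_\pm=(1\pm(h-\int h\,d\nu))\,d\nu$. There is a coupling $(X_+,X_-)$ of $\nu_+$ and $\nu_-$ such that
\[
\E\|X_+-X_-\|^2\le8s\var_\nu(h),
\]
and such that the law of $\bar X=(X_++X_-)/2$ is at most $2\nu$.
\end{lemma}

\textit{Proof:} The transportation inequality \cite{ov} states that the quadratic Wasserstein distance satisfies $\mathcal{W}_2^2(\nu',\nu)\le2s\KL(\nu'\|\nu)$ for all $\nu'$. Also $\KL(\nu_\pm\|\nu)\le\chi^2(\nu_\pm\|\nu)=\var_\nu(h)$. By the triangle inequality, the optimal coupling satisfies the first claim.

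This coupling is $X_-=T(X_+)$, where $T$ is the gradient of a convex function. Let $\rho_\pm\le2e^{-\Lambda}$ be the densities of $\nu_\pm$. By \cite{mccann}, $\bar X$ has a density $\bar\rho$, and for $\nu_+$-almost every $x$, with $\bar x=(x+T(x))/2$,
\[
\rho_+(x)=\rho_-(T(x))\det\nabla T(x)=\bar\rho(\bar x)\det\frac{\bI+\nabla T(x)}2 ,
\]
where $\nabla T(x)$ is positive semi-definite. The last determinant is at least $\sqrt{\det\nabla T(x)}$. Hence $\bar\rho(\bar x)\le\sqrt{\rho_+(x)\rho_-(T(x))}\le2e^{-\Lambda(\bar x)}$, by the convexity of $\Lambda$. $\Box$

\begin{lemma}
\label{l:smooth}
Let $h_1,\dots,h_k:\reals^m\to[0,1]$ and $\tilde h_a(v)=\int h_a\,d\nu_v$. For every function $A$ of $W$ with values in $\{1,\dots,k\}$,
\[
\left|\E_P[h_A(X)-\tilde h_A(V)]\right|\le\sqrt{k\big((1+\beta)\tau+8\xi\big)}+4\xi .
\]
\end{lemma}

\textit{Proof:} Under $Q$, the density of $W$ given $X=x$ with respect to $P_W$ is $r_x=\varphi(x-Y)/f(x)$. Let $P'$ be the law under which $X\sim p$ and $W$ has this conditional density. Then $\TV(P',Q)=\TV(p,f)$, so $\TV(P,P')\le2\xi$. Replacing $P$ by $P'$ therefore changes the expectation by at most $4\xi$. The pair $(X,V)$ has the same law under $P$ and $P'$.

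By \eqref{e:mid}, the overlap $B(x,x')=\int\sqrt{r_xr_{x'}}\,dP_W$ satisfies
\[
B(x,x')=\frac{e^{-\|x-x'\|^2/8}f(\bar x)}{\sqrt{f(x)f(x')}}\ge\frac{e^{-(1+\beta)\|x-x'\|^2/8}F(\bar x)}{\sqrt{F(x)F(x')}} .
\]
Use $1-\prod t_i\le\sum(1-t_i)_+$ for $t_i\ge0$, and $1-t^{-1/2}\le(t-1)/2$, to get
\[
1-B\le\frac{1+\beta}8\|x-x'\|^2+(1-F(\bar x))_++\frac{(F(x)-1)_++(F(x')-1)_+}2 .
\]
Fix $v$ and $a$. Lemma~\ref{l:transport} applies to $\nu_v$ and $h_a$ with $s=2\tau$, because $1/\tau-\beta\ge1/(2\tau)$. Since the variance of $h_a$ is at most $\frac14$ and $\nu_++\nu_-=2\nu_v$,
\[
2\,\E[1-B(X_+,X_-)]\le L(v):=(1+\beta)\tau+4\int|F-1|\,d\nu_v .
\]
Let $\pi_a(x)=P'[A=a|X=x]$. Factoring $r_x-r_{x'}$ as a difference of squares, the Cauchy--Schwarz inequality gives
\[
|\pi_a(x)-\pi_a(x')|^2\le2(1-B(x,x'))\cdot2(\pi_a(x)+\pi_a(x')).
\]
A second application of that inequality gives
\[
\left|\int\pi_a\,(h_a-\tilde h_a(v))\,d\nu_v\right|=\frac12\left|\E[\pi_a(X_+)-\pi_a(X_-)]\right|\le\left(L(v)\int\pi_a\,d\nu_v\right)^{1/2}.
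\]
Summing over $a$ bounds $|\E_{P'}[h_A(X)-\tilde h_A(V)|V=v]|$ by $\sqrt{kL(v)}$. Finally $\E L(V)\le(1+\beta)\tau+8\xi$ by \eqref{e:tv}, and Jensen's inequality completes the proof. $\Box$

Now take $h_a(x)=1-\E[d_s(S,a)|X=x]$, and put
\[
u_a=\G_{1+\tau}\tilde h_a,\qquad U=\max_au_a .
\]
If $A$ is the optimal decision from $W$, then $\E_Ph_A(X)=1-D(W)$, and
\[
\E_P\tilde h_A(V)\le\E_Q\tilde h_A(V)+\xi=\E\,u_A(Y)+\xi\le\int U\,dq+\xi .
\]
The description $Y^\circ$ is $0$-Gaussian. If $A^\circ$ maximizes $u_a(Y^\circ)$, then $\E\,\tilde h_{A^\circ}(V)=\int U\,dq^\circ$ and $\E\,h_{A^\circ}(X)\le1-D^\circ$. Applying Lemma~\ref{l:smooth} to both descriptions yields
\begin{equation}
\label{e:reduce}
g\le\int U\,d(q-q^\circ)+2\sqrt{k(1+\beta)\tau}+3\sqrt{k\xi}+5\xi .
\end{equation}

\subsection{Comparison of Moments}

Let $T_z$ multiply the Hermite polynomials of degree $n$ by $z^n$, so that $T_zb(x)=\E\,b(zx+\sqrt{1-z^2}Z)$ for $0\le z\le1$. Complex hypercontractivity \cite{weissler} \cite{epperson} (see also \cite[Section~1]{in}) states, for $j\ge3$, that $T_z$ is a contraction on complex $L^j$ of the standard Gaussian law, in any dimension, whenever $(j-2)|1-z^2|\le j(1-|z|^2)$. For $|z|<1$ this condition reads
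\begin{equation}
\label{e:lens}
\left|\arg\frac{1-z}{1+z}\right|\le\alpha_j:=\arccos\left(1-\frac2j\right).
\end{equation}
Note that $\alpha_4=\pi/3$. Since polynomials are dense in $L^j$, the map $z\mapsto T_zb$ is holomorphic into $L^j$ in the interior of this region.

\begin{lemma}
\label{l:sector}
Let $\Phi$ be holomorphic with $|\Phi|\le1$ on the sector $|\arg\zeta|<\alpha$. If $|\Phi|\le\xi\le1$ on $(0,r]$, where $0<r<1$, then $|\Phi(1)|\le\xi^{\omega}$ with $\omega=\frac12r^{\pi/(2\alpha)}$.
\end{lemma}

\textit{Proof:} Put $r'=r^{\pi/(2\alpha)}$. The map $\zeta\mapsto(\zeta^{\pi/\alpha}-r'^2)^{1/2}$ takes the sector slit along $(0,r]$ onto the right half-plane. It takes the two sides of the slit onto the segment between $\pm\mathrm{i}r'$. The harmonic measure of the slit seen from $1$ is thus $\frac2\pi\arcsin r'\ge r'/2$. Apply the two-constants theorem \cite{ransford}. $\Box$

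\begin{lemma}
\label{l:moments}
Let $j\ge4$ and $|b_1|,\dots,|b_j|\le1$. Then
\[
\left|\int\prod_{i=1}^j\G_{1+\tau}b_i\;d(q-q^\circ)\right|\le2\xi^{\omega_j},\qquad\omega_j=\tfrac12(\tau/6)^{\pi/(2\alpha_j)} .
\]
\end{lemma}

\textit{Proof:} Let $\sigma^2=1+\tau$ and $b_{i,y}(x)=b_i(y+\sigma x)$. Define
\[
\Phi(z)=\frac12\int\E\prod_{i=1}^jT_zb_{i,y}(Z)\;d(q-q^\circ)(y).
\]
By H\"older's inequality, $\Phi$ is holomorphic and bounded by $1$ in the interior of \eqref{e:lens}. The integral in the lemma is $2\Phi(0)$. For real $z\in[0,1)$, $2\Phi(z)$ is the integral of $\prod_i\G_{\sigma^2(1-z^2)}b_i$ against $(q-q^\circ)*\N(0,\sigma^2z^2\bI)$. If $z\ge1/\sigma$, this signed measure is a Gaussian smoothing of $f-p$, so $|\Phi(z)|\le\xi$ by \eqref{e:tv}. Apply Lemma~\ref{l:sector} in the variable $\zeta=(1-z)/(1+z)$, noting that $(\sigma-1)/(\sigma+1)\ge\tau/6$. $\Box$

\subsection{Approximation by Smoothed Functions}

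Norms and inner products in the rest of this appendix are taken under $q^\circ$.

\begin{lemma}
\label{l:approx}
Let $\phi$ be $\ell$-Lipschitz with $|\phi|\le1$. For $0<t<1$ and $M\ge1$ there is a function $b$ with $|b|\le M$ and
\[
\|\phi-\G_{1+\tau}b\|_4\le3\ell\sqrt t+2M^{-t^{3/2}/2}.
\]
\end{lemma}

\textit{Proof:} Coordinates with $\lambda_i=0$ may be ignored. Put $\rho_i=\lambda_i/(\lambda_i+1+\tau)$, and let $\K^\zeta$ act as $T_{\rho_i^\zeta}$ on the $i$-th standardized coordinate. For real $\zeta\ge0$ these operators form a symmetric Markov semigroup. The operator $\K=\K^1$ corresponds to drawing $V$ from $Y^\circ$ and then redrawing $Y^\circ$ from $V$. Hence $\K b'=\G_{1+\tau}b$ with $b(v)=\E[b'(Y^\circ)|V=v]$, and it suffices to approximate $\phi$ by $\K b'$ with $|b'|\le M$.

We first compare $\phi$ with $\K^t\phi$, by the rotation argument of Maurey and Pisier \cite{pisier}. Let $\vartheta_i=\arccos\rho_i^t$. Since $\cos\vartheta\le e^{-\vartheta^2/2}$ on $[0,\pi/2]$,
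\[
\lambda_i\vartheta_i^2\le2t\lambda_i\log\left(1+\frac{1+\tau}{\lambda_i}\right)\le4t .
\]
For independent $G,G'\sim q^\circ$, let $G(s)$ have coordinates $G_i\cos(s\vartheta_i)+G_i'\sin(s\vartheta_i)$. Its derivative in $s$ is a centered Gaussian vector, independent of $G(s)$, with covariance at most $4t\bI$. For smooth $\phi$, integrating over $s\in[0,1]$ gives $\|\phi(G(1))-\phi(G(0))\|_4\le3^{1/4}\cdot2\ell\sqrt t$, and Lipschitz $\phi$ follows by approximation. Conditioning on $G(0)$ gives $\|\K^t\phi-\phi\|_4\le3\ell\sqrt t$.

Next, for $c>0$ and real $c'$, the argument of $\tanh((c+\mathrm{i}c')/2)$ has tangent $\sin c'/\sinh c$, which is at most $|c'|/c$ in absolute value. So $z=\rho_i^\zeta$ satisfies \eqref{e:lens} with $j=4$ when $|\arg\zeta|<\pi/3$. Acting on one coordinate at a time, $\K^\zeta$ is a holomorphic family of contractions on $L^4$ in that sector. By the Hahn--Banach theorem,
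\[
\inf_{|b'|\le M}\|\K^t\phi-\K b'\|_4=\sup_{\|w\|_{4/3}\le1}\big(\langle w,\K^t\phi\rangle-M\|\K w\|_1\big).
\]
The expression on the right is positive only if $\|\K w\|_1<1/M$. For such $w$, the function $\Phi(\zeta)=\langle w,\K^\zeta\phi\rangle$ is bounded by $1$ on the sector. For real $\zeta\ge1$ it satisfies $|\Phi(\zeta)|=|\langle\K w,\K^{\zeta-1}\phi\rangle|\le1/M$. Lemma~\ref{l:sector}, applied to $\zeta\mapsto\Phi(t/\zeta)$, gives $|\Phi(t)|\le M^{-t^{3/2}/2}$. So some $b'$ achieves twice this bound. $\Box$

\subsection{Completion of the Proof}

Take $\beta=0$ and set
\[
\eta=\frac g7,\quad\tau=\frac{\eta^2}k,\quad\mu=\frac\eta{4\sqrt k},\quad t=\frac{\mu^2\eta}{36},\quad M=(4/\mu)^{2t^{-3/2}} .
\]
Each $u_a$ takes values in $[0,1]$. It is $\frac12$-Lipschitz, because its directional derivatives are at most $1/\sqrt{2\pi}$. So $U$ and $\phi_a=\sqrt{(U-u_a+\eta)/2}$ are bounded by $1$ and are $\eta^{-1/2}$-Lipschitz. Lemma~\ref{l:approx} provides $w_0,\dots,w_k$, each of the form $\G_{1+\tau}b$ with $|b|\le M$, such that $\|w_0-U\|_4\le\mu$ and $\|w_a-\phi_a\|_4\le\mu$. Define
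\[
e_a=u_a-w_0-\eta+2w_a^2=(U-w_0)+2(w_a^2-\phi_a^2).
\]
Then $\|e_a\|_2\le\mu+2\mu(2+\mu)\le7\mu$. At \emph{every} point of $\reals^m$ we have $u_a\le w_0+\eta+e_a$ and $e_a\le\eta+e_a^2/(4\eta)$. Therefore
\[
U\le\Psi:=w_0+2\eta+\frac1{4\eta}\sum_{a=1}^ke_a^2
\]
everywhere, while
\[
\int\Psi\,dq^\circ\le\int U\,dq^\circ+\mu+2\eta+\frac{49k\mu^2}{4\eta}\le\int U\,dq^\circ+4\eta .
\]
The function $\Psi$ is a linear combination of products of four functions $\G_{1+\tau}b$ with $|b|\le1$, the constant $1$ being one such function. The absolute values of the coefficients sum to at most $M+2\eta+k(5M^2)^2/(4\eta)\le10kM^4/\eta$. By Lemma~\ref{l:moments},
\[
\int U\,d(q-q^\circ)\le4\eta+20kM^4\eta^{-1}\xi^{\omega_4}.
\]
Insert this in \eqref{e:reduce}. Since $\omega_4\le\frac12$, we obtain $7\eta\le6\eta+28kM^4\eta^{-1}\xi^{\omega_4}$. Now $1/\omega_4\le Ck^{3/2}\eta^{-3}$ and $\log M\le Ck^{3/2}\eta^{-9/2}\log(k/\eta)$. Hence
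\[
\log(1/\xi)\le Ck^3\eta^{-15/2}\log(k/\eta)\le Ck^4g^{-8},
\]
which proves Theorem~\ref{t:stable}. $\Box$

\textit{Proof of Corollary~\ref{c:general}:} Rescale so that $\delta=1$. With $Y=\hat X$, the left side of \eqref{e:eps} equals $I(X;W)-R_o+\frac12(\E\|X-\hat X\|^2-m)$, so Lemma~\ref{l:excess} holds. Neither \eqref{e:reduce} nor Lemma~\ref{l:moments} used that $q^\circ$ is Gaussian. Choose an admissible $\tau$ with $2\sqrt{k(1+\beta)\tau}\le g/4$, and a polynomial within $g/8$ of the maximum function on $[0,1]^k$. Applying Lemma~\ref{l:moments} to its monomials in $(u_1,\dots,u_k)$, we get $g/2\le C'\xi^{\omega}$ from \eqref{e:reduce}, where $C'$ and $\omega>0$ depend only on $(g,k,\beta)$. This extends Theorem~\ref{t:stable}. The converses in Appendices~\ref{a:cat} and \ref{a:quad} use only Theorem~\ref{t:stable} for independent copies of the source, and taking copies preserves $\beta$. The upper bounds there do not use Gaussianity of $X$. $\Box$

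\section{Proof of Theorem~\ref{t:cat}}
\label{a:cat}

If $W$ is $\varepsilon$-Gaussian, then $n$ independent copies $W^n$ form an $n\varepsilon$-Gaussian description of $X^n$, whose Gaussian description is $(Y^\circ)^n$. For $0<d\le1$ and $n=\lceil1/(2d)\rceil$, we have $(n-1)d<\frac12\le nd$. Therefore
\begin{equation}
\label{e:amplify}
(1-\theta d)^n-(1-d)^n\ge n(1-\theta)d(1-d)^{n-1}\ge\frac{1-\theta}4,\qquad\frac1n\ge\frac{2d}3 .
\end{equation}

Suppose $D(W)\le\theta D^\circ$, and take $d=D^\circ$. The best probabilities of guessing the whole tuple $S^n$ from $W^n$ and from $(Y^\circ)^n$ are $(1-D(W))^n$ and $(1-D^\circ)^n$. By \eqref{e:amplify}, the first exceeds the second by at least $g=(1-\theta)/4$.

Let $\chi$ assign each value of $S^n$ independently and uniformly to one of $k'=\lceil4/g^2\rceil$ bins. Guessing $\chi(S^n)$ from $W^n$ is no harder than guessing $S^n$. We show that hashing helps $(Y^\circ)^n$ only a little. Let $(\pi_s)$ be the posterior of $S^n$ given $(Y^\circ)^n$. If a bin has total mass $b$ and largest atom $b-r$, then, with sums over that bin,
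\[
r^2\le br\le\sum_s\pi_s(b-\pi_s)=\sum_{s\ne s'}\pi_s\pi_{s'} .
\]
So the mass of the heaviest bin exceeds $\max_s\pi_s$ by at most
\[
\Big(\sum_{s\ne s'}\pi_s\pi_{s'}1\{\chi(s)=\chi(s')\}\Big)^{1/2},
\]
whose mean over $\chi$ is at most $1/\sqrt{k'}\le g/2$. Hence for some fixed $\chi$, the description $W^n$ beats $(Y^\circ)^n$ by at least $g/2$ on the $k'$-valued state $\chi(S^n)$. Theorem~\ref{t:stable} gives $n\varepsilon\ge\exp(-Cg^{-16})$. Together with $1/n\ge2D^\circ/3$, this proves \eqref{e:catlow}.

For \eqref{e:catup}, supplement $Y^\circ$ with $S$ on an independent event of probability $1-\theta$. The error becomes $\theta D^\circ$, and the extra rate is at most $(1-\theta)H(S|Y^\circ)$. By Fano's inequality, $H(S|Y^\circ)\le H_b(D^\circ)+D^\circ\log k\le D^\circ\log(ek/D^\circ)$. $\Box$

\section{Proof of Theorem~\ref{t:exact}}
\label{a:exact}

The upper bound is \eqref{e:catup}. For the lower bound, use the notation of Appendix~\ref{a:stable} with $\beta=0$ and $\tau=1$. Let $W$ be $\varepsilon$-Gaussian with $D(W)=0$, and let $h(X)$ be any $\{0,1\}$-valued function of $S$. Under $P$, $h(X)$ almost surely equals a function $A$ of $W$. For $a\in\{0,1\}$, put
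\[
F_a(x)=\frac{\E[\varphi(x-Y)1\{A=a\}]}{p(x)},\qquad c(x)=\sum_{a}\left(\sqrt{F_a(x)}-1\{h(x)=a\}\right)^2 .
\]
Relative entropy dominates squared Hellinger distance. Applied to the laws of $(X,A)$ under $P$ and $Q$, this gives $\E\,c(X)\le\varepsilon$.

We claim that whenever $h(x)\ne h(x')$,
\begin{equation}
\label{e:three}
c(x)+c(\bar x)+c(x')\ge\tfrac3{11}e^{-\|x-x'\|^2/4}.
\end{equation}
By symmetry, assume $h(\bar x)=h(x)=a$. Put $t_1=\sqrt{F_a(x)}$, $t_2=\sqrt{F_a(\bar x)}$ and $t_3=e^{\|x-x'\|^2/8}\sqrt{F_a(x')}$. By \eqref{e:mid} and the Cauchy--Schwarz inequality, $t_2^2\le t_1t_3$, and hence $t_2\le t_1/4+t_3$. The squared distance from $(1,1,0)$ to this half-space is $3/11$. So $(t_1-1)^2+(t_2-1)^2+t_3^2\ge3/11$, which implies \eqref{e:three}.

Fix $v$ and let $b=\var_{\nu_v}(h)$. Apply Lemma~\ref{l:transport} to $\nu_v$ and $h$ with $s=1$. The event $\mathcal{E}=\{h(X_+)=1,\ h(X_-)=0\}$ has probability at least $\int h\,d(\nu_+-\nu_-)=2b$. If $b>0$, it follows that $\E[\|X_+-X_-\|^2|\mathcal{E}]\le4$. The laws of $X_+$, $X_-$ and $\bar X$ are at most $2\nu_v$, and on $\mathcal{E}$ the two endpoints lie in the disjoint sets $\{h=1\}$ and $\{h=0\}$. By \eqref{e:three} and Jensen's inequality,
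\[
4\int c\,d\nu_v\ge\E\big[(c(X_+)+c(X_-)+c(\bar X))1_{\mathcal{E}}\big]\ge\frac3{11}\cdot\frac{2b}e .
\]
Averaging over $v$ gives $\varepsilon\ge\frac1{20}\E\var(h(X)|V)$.

It remains to replace $V$ by $Y^\circ$. If $\hat h_n$ are the orthonormal Hermite coefficients of $h(X)$, indexed by multi-indices $n$, then
\[
\E\var(h(X)|V)=\sum_n\hat h_n^2\Big(1-\prod_i(1-a_i)^{n_i}\Big),\qquad a_i=\frac1{2+\lambda_i}.
\]
The same formula holds for $Y^\circ$, with $1/(1+\lambda_i)\le2a_i$ in place of $a_i$. Since $2a_i\le1$, the function $t\mapsto1-\prod_i(1-ta_i)^{n_i}$ is concave on $[0,2]$, and it vanishes at $0$. Hence $\E\var(h(X)|Y^\circ)\le2\,\E\var(h(X)|V)\le40\varepsilon$.

Finally, choose $h$ by assigning an independent fair bit to each class. If $(\pi_s)$ is the posterior of $S$ given $Y^\circ$, the mean of $\var(h(X)|Y^\circ)$ over this choice is $\frac14(1-\sum_s\pi_s^2)\ge\frac14(1-\max_s\pi_s)$. Thus $D^\circ/4\le40\varepsilon$. $\Box$

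\section{Proof of Theorem~\ref{t:quad}}
\label{a:quad}

Write $E^\circ=\E\|J\|^2$. Let $W$ be $\varepsilon$-Gaussian with $\E\|h(X)-\E[h(X)|W]\|^2\le\theta E^\circ$. Choose $\lambda$ with $\lambda^2E^\circ=(1-\theta)/(4\kappa)$. For any description $W'$, let $X$ and $X'$ be conditionally independent copies given $W'$, and put
\[
L(W')=1-\E\exp\left(-\tfrac12\lambda^2\|h(X)-h(X')\|^2\right).
\]
For $W'=Y^\circ$, the second moment of $\|h(X)-h(X')\|$ is $2E^\circ$ and its fourth moment is at most $16\kappa(E^\circ)^2$. From $t-t^2/2\le1-e^{-t}\le t$ we get
\[
L(Y^\circ)\ge d:=\lambda^2E^\circ\,\frac{1+\theta}2,\qquad L(W)\le\lambda^2\theta E^\circ=\theta'd,
\]
where $\theta'=2\theta/(1+\theta)$. Here $1-\theta'\ge(1-\theta)/2$ and $(1-\theta)/(8\kappa)\le d\le1$.

Take $n=\lceil1/(2d)\rceil$ copies of the source. For independent standard Gaussian vectors $G_1,\dots,G_n$ in $\reals^l$, let $\Xi=\exp(\mathrm{i}\lambda\sum_j\langle G_j,h(X_j)\rangle)$. Compute $\E|\E[\Xi|(W')^n]|^2$ with the $G_j$ fixed, and then average over them. The result is $(1-L(W'))^n$. By \eqref{e:amplify}, for some fixed choice of the $G_j$, the mean squared error of estimating $\Xi$ from $W^n$ is smaller than that from $(Y^\circ)^n$ by at least $(1-\theta)/8$. Take the real or the imaginary part and rescale it to $[0,1]$. This gives a function of $X^n$ for which the advantage is at least $g=(1-\theta)/64$.

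Regard this function as a state under squared loss. Restrict its reproduction to the midpoints of $k=\lceil g^{-1/2}\rceil$ equal subintervals of $[0,1]$. This costs $W^n$ at most $1/(4k^2)\le g/4$, and it does not help $(Y^\circ)^n$. Theorem~\ref{t:stable} gives $n\varepsilon\ge\exp(-Cg^{-10})$. Since $1/n\ge(1-\theta)/(12\kappa)$, the lower bound follows.

For the upper bound, supplement $Y^\circ$ with $J+N'$, where $N'\sim\N(0,s\bI)$ is independent and $ls=\theta E^\circ/(1-\theta)$. The estimate $(1-\theta)(J+N')$ of $J$ has mean squared error $\theta E^\circ$. The extra rate is $I(X;J+N'|Y^\circ)\le\frac l2\log(1+E^\circ/(ls))=\frac l2\log\frac1\theta$. $\Box$

\section{Proof of Proposition~\ref{p:tight}}
\label{a:tight}

Let $\varphi_v$ be the $\N(0,v)$ density, and let $\mathsf{Q}$ be the standard Gaussian tail function.

(a) The best decision is the sign of $Y^\circ$, whose correlation with $X$ is $\sqrt{1-\delta}$. This gives the formula for $D^\circ$, and so $D^\circ\ge\sqrt\delta/\pi$. The density of $Y^\circ$ is at most $1$, so
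\[
\Pi(0)\le H(S|Y^\circ)=\E\,H_b\big(\mathsf{Q}(Y^\circ/\sqrt\delta)\big)\le\sqrt\delta\int H_b(\mathsf{Q}(t))\,dt\le CD^\circ .
\]

(b) We use a discrete Gaussian on a lattice that avoids the decision boundary, together with its well-known flatness (see, e.g., \cite{ling}). Let $v=\delta(1-\delta)$ and $y_j=(j+\frac12)s$ for $j\in\mathbb{Z}$. Given $X=x$, let $Y=y_j$ with probability proportional to $\varphi_v(y_j-(1-\delta)x)$. Put $\zeta=\exp(-2\pi^2v/s^2)$ and let $s\to0$ with $\delta$ fixed. By Poisson summation, $s\sum_j\varphi_v(y_j-u)=1+O(\zeta)$ uniformly in $u$. So the joint density of $(X,Y)$ is
\[
(1+O(\zeta))\,s\,\varphi_{1-\delta}(y_j)\,\varphi_\delta(x-y_j),
\]
uniformly in $x$ and $j$. It follows that $\E(X-Y)^2=\delta+O(\zeta)$ and $I(X;Y)=R_o+O(\zeta)$.

Let $b(y)=\varphi_{1-\delta}(y)\mathsf{Q}(y/\sqrt\delta)$, so that $2\int_0^\infty b\,dy=D^\circ$ and $b'(0)=-1/(2\pi\sqrt v)$. By the Euler--Maclaurin formula for the midpoint rule, the sign of $Y$ errs with probability
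\[
2s\sum_{j\ge0}b(y_j)+O(\zeta)=D^\circ-\frac{s^2}{24\pi\sqrt v}+O(s^4).
\]
Time-sharing a fraction $O(\zeta)$ with the Gaussian test channel of distortion $\delta/2$ restores the constraint $D_o=\delta$. It changes the rate and the error by $O(\zeta)$. Taking $s^2=48\pi\sqrt v\,g$ proves the claim.

(c) Partition $[0,1)$ into intervals of lengths $\pi_1=1-d$ and $\pi_2=\dots=\pi_k=d/(k-1)$. Let $S$ be the index of the interval containing the fractional part of $nX$, and let $\mathcal{A}_s\subset\reals$ be the set on which $S=s$. As $n\to\infty$, $\N(y,\delta)(\mathcal{A}_s)\to\pi_s$ uniformly in $y$. Hence $D^\circ\to d$ and $\Pi(0)\le H(S)\to H(\pi)$. If $W$ determines $S$, then $P_{X|W}$ is supported in $\mathcal{A}_S$. The left side of \eqref{e:eps} is then at least $-\E\log\N(Y,\delta)(\mathcal{A}_S)$, which tends to $H(\pi)$ uniformly over such $W$. By Lemma~\ref{l:excess}, $\Pi(0)\to H(\pi)=H_b(d)+d\log(k-1)$. $\Box$

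\end{document}
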